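# THE COMMON DISC OF ANALYTICITY OF THE WEIGHTED CENTRAL PATHS IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every weighted central path of a strictly feasible primal-dual pair of linear programs is analytic at its boundary point. We ask whether this analyticity is uniform in the weights, when all paths are parametrized by the duality gap. It is uniform if and only if the coupling between the two parts of the optimal partition satisfies an explicit linear condition, and we then determine the largest common disc of convergence exactly. The condition holds whenever both optimal solutions are unique. In that case the radius of the disc is the least change of the objective caused by one pivot, feasible or not, on the optimal tableau. If the condition fails, the least radius over normalized weights bounded below by $\varepsilon$ has exact order $\sqrt\varepsilon$ or $\varepsilon$, and we decide which. The same condition decides whether the primal-dual affine scaling step lengths stay bounded away from zero near the optimal set.

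**AMS subject classification.** Primary: 90C05. Secondary: 90C51.

**Key words:** Linear programming, weighted central path, radius of convergence, degeneracy, affine scaling direction.

**Abbreviated title:** Common Disc of Analyticity.

## 1. Introduction

Let $A$ be an $m\times n$ matrix of rank $m<n$, and let

$$\text{(P)}\qquad \min\{\,c^Tx \mid Ax=b,\ x\ge0\,\},$$

$$\text{(D)}\qquad \max\{\,b^Ty \mid A^Ty+s=c,\ s\ge0\,\}.$$

We identify a dual solution with its slack $s$, and we assume throughout that

$$\text{(AS)}\qquad \text{some feasible pair }(x,s)\text{ is strictly feasible, i.e. }x>0,\ s>0.$$

Products and quotients of vectors are taken componentwise, and $e$ is the vector of ones. Put $\Omega=\{\omega\in\mathbb R^n\mid\omega>0,\ e^T\omega=1\}$. For $\omega\in\Omega$ and $\mu>0$, the system

$$Ax=b,\qquad A^Ty+s=c,\qquad xs=\mu\omega \tag{1}$$

has exactly one solution with $x,s>0$. These solutions $(x(\mu),s(\mu))$ form the $\omega$-weighted central path. With our normalization $\mu$ is the duality gap, and each strictly feasible pair lies on exactly one such path.

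As $\mu\downarrow0$, the path tends to a strictly complementary optimal pair, and all its derivatives have finite limits (Güler [3]). Halická [4] and Wechs [15] showed that the derivatives grow geometrically and that the path is analytic at $\mu=0$. Stoer and Wechs [13] proved analyticity for monotone complementarity problems by the implicit function theorem. Halická [5] then gave two such proofs for linear programming, and observed that they also yield analyticity in $\omega$.

Let $R(\omega)>0$ be the radius of convergence of the Taylor series of the path at $\mu=0$, and define

$$\rho(\varepsilon)=\inf\{R(\omega)\mid\omega\in\Omega,\ \omega\ge\varepsilon e\}\quad(0<\varepsilon\le 1/n),\qquad \rho_0=\inf_{\omega\in\Omega}R(\omega).$$

Joint analyticity and compactness give $\rho(\varepsilon)>0$. Compact sets of weights suffice for methods that stay in a neighbourhood of the central path. This is the setting of the high-order methods of Stoer, Wechs and Mizuno [14], and of the recent work on semidefinite programming by Mohammad-Nezhad, Sampourmahani and Terlaky [10]. Compactness says nothing about $\rho_0$, however. Is there one disc in which *all* the paths are analytic, and how large is it?

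The question has a counterpart for Newton's method. At a strictly feasible pair $(x,s)$ with gap $\mu$, the primal-dual affine scaling direction [11] is defined by

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\,\Delta x+x\,\Delta s=-xs. \tag{2}$$

It equals $-\mu$ times the derivative of the path through $(x,s)$. Let $\alpha(x,s)$ be the longest feasible step in this direction. That step multiplies the gap by $1-\alpha(x,s)$. Near the central path one has $1-\alpha=O(\mu)$, which underlies the quadratic convergence results of Ye, Güler, Tapia and Zhang [16] and Mehrotra [9]. We impose no centrality, and study

$$\alpha_*(\mu)=\inf\{\alpha(x,s)\mid (x,s)\text{ strictly feasible},\ x^Ts=\mu\}.$$

This paper answers both questions for every problem satisfying (AS). Section 2 sets aside the trivial problems for which one part of the optimal partition is empty. It then introduces a number $\delta\in(0,\infty]$ and two linear conditions, (H) and the weaker (S). Exactly three types of behavior occur.

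| Problem | Radius | Step length |
|---|---|---|
| (H) holds | $\rho_0=\delta$ | $\alpha_*(\mu)=1-\mu/\delta$ for $0<\mu<\delta$ |
| (S) holds, (H) fails | $\rho(\varepsilon)$ has exact order $\sqrt\varepsilon$ | $\alpha_*(\mu)=0$ for all small $\mu$ |
| (S) fails | $\rho(\varepsilon)$ has exact order $\varepsilon$ | $\alpha_*(\mu)=0$ for all small $\mu$ |

Section 3 proves the first row. For these problems it also replaces the geometric growth known for a fixed path [4, 15] by a sharp componentwise bound, valid for all weights and free of dimensional factors. Section 4 proves the other two rows and shows that both occur already for $n=4$.

We use the rescaled variables of [13, 5], and the skew-symmetry which appears in the second Jacobian of [5]. Two ideas from other fields also play a part. For $m=1$ and unique optimal solutions, (1) reduces to the eigenvalue equation of a rank-one perturbation of a diagonal matrix. Kato's estimate for perturbation series [7, Chapter II, §3] applies to that case, and it suggested the value of $\delta$. Further, equation (9) below resembles the quadratic equations of random matrix theory, which are solved by confining the unknown to a complex domain (Helton, Rashidi Far and Speicher [6]; Ajanki, Erdős and Krüger [1]). The kernels there preserve positivity. Ours is skew-symmetric and needs a different domain.

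## 2. Preliminaries

Let $L=\operatorname{Null}(A)$, and let $F_P$ and $F_D$ be the optimal sets. By (AS) they are nonempty polytopes. Let $(B,N)$ be the optimal partition. Thus $x_N=0$ on $F_P$ and $s_B=0$ on $F_D$, and we may fix $x^\circ\in F_P$, $s^\circ\in F_D$ with $x^\circ_B>0$, $s^\circ_N>0$. If $B$ or $N$ is empty, every path has the form $(\mu x,s)$ or $(x,\mu s)$, so that $\rho_0=\infty$ and $\alpha_*=1$. From now on both sets are nonempty.

Put $\tilde x_N=x_N/\mu$ and $\tilde s_B=s_B/\mu$. We use the following result of [5]: *the "tilde" path $(x_B,\tilde x_N,\tilde s_B,s_N)$ is analytic at $\mu=0$, and all its components are positive there.*

We first write its equations without coordinates. Define

$$V_N=\{h_N\mid h\in L\},\qquad V_B=\{k_B\mid k\in L^\perp\}.$$

For $\xi\in V_N$ and $\sigma\in V_B$, choose $h\in L$ and $k\in L^\perp$ with $h_N=\xi$, $k_B=\sigma$, and set

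$$p(\xi)=\xi^Ts^\circ_N,\qquad d(\sigma)=\sigma^Tx^\circ_B,\qquad \beta(\xi,\sigma)=\xi^Tk_N=-\sigma^Th_B .$$

The two expressions for $\beta$ agree because $h^Tk=0$. Hence $\beta$ depends on neither choice, and it is a bilinear form. Orthogonality also shows that $p$ and $d$ do not change if $s^\circ$ and $x^\circ$ are replaced by any other optimal solutions. In the notation of [5, Section 4], the matrix of $\beta$ is $\bar A_{N12}$, the only block multiplied by $\mu$ in the Jacobian there. Interchanging (P) and (D) interchanges $B$ and $N$ and reverses the sign of $\beta$. We use this symmetry freely.

The equation $Ax=b$ says that $x-x^\circ\in L$. This is equivalent to

$$x_N\in V_N,\qquad \sigma^Tx_B=d(\sigma)-\beta(x_N,\sigma)\quad\forall\sigma\in V_B. \tag{3}$$

Necessity follows from the definition of $\beta$. Conversely, if (3) holds and $h\in L$ has $h_N=x_N$, then $x-x^\circ-h$ is orthogonal to $L^\perp$. By (3) and its dual analogue, for $\mu>0$ the system (1) is equivalent to

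$$
\begin{aligned}
&\tilde s_B\in V_B,\quad x_B\tilde s_B=\omega_B, &&\sigma^Tx_B=d(\sigma)-\mu\beta(\tilde x_N,\sigma)\quad\forall\sigma\in V_B,\\
&\tilde x_N\in V_N,\quad \tilde x_Ns_N=\omega_N, &&\xi^Ts_N=p(\xi)+\mu\beta(\xi,\tilde s_B)\quad\forall\xi\in V_N.
\end{aligned}\tag{4}
$$

By continuity, the "tilde" path also satisfies (4) at $\mu=0$.

Next consider the polytopes

$$Q_N=\{\xi\in V_N\mid\xi\ge0,\ p(\xi)=1\},\qquad Q_B=\{\sigma\in V_B\mid\sigma\ge0,\ d(\sigma)=1\},$$

and define

$$\kappa=\max\{|\beta(\xi,\sigma)|\mid\xi\in Q_N,\ \sigma\in Q_B\},\qquad\delta=1/\kappa\in(0,\infty].$$

The space $V_B$ contains the positive vector $\tilde s_B(0)$. It is therefore spanned by the positive points of $Q_B$, and also by the vertices of $Q_B$, whose supports cover $B$. Moreover, for a vertex $\sigma$ of $Q_B$,

$$\tau\in V_B,\quad \operatorname{supp}\tau\subseteq\operatorname{supp}\sigma\quad\Longrightarrow\quad\tau=d(\tau)\sigma, \tag{5}$$

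because $\sigma\pm t(\tau-d(\tau)\sigma)\in Q_B$ for small $t$. The same statements hold for $Q_N$.

Join two indices of $B$ if they lie in the support of a common vertex of $Q_B$. We call the connected components the *blocks* of $B$, and we define the blocks of $N$ in the same way. For a block $I$ of $B$, let $\sigma^I$ be obtained from $\sigma$ by setting the components outside $I$ to zero. Since the vertices span $V_B$, we have $\sigma^I\in V_B$ whenever $\sigma\in V_B$. Likewise $\xi^J\in V_N$ for $\xi\in V_N$ and each block $J$ of $N$. Our two conditions are as follows.

**(H)** There are numbers $a_{IJ}$, indexed by the blocks $I$ of $B$ and $J$ of $N$, such that

$$\beta(\xi,\sigma)=\sum_{I,J}a_{IJ}\,d(\sigma^I)\,p(\xi^J)\qquad\forall\xi\in V_N,\ \sigma\in V_B. \tag{6}$$

**(S)** For each vertex $v$ of $F_P$ and each $\xi\in V_N$, some $h\in L$ has $h_N=\xi$ and $\operatorname{supp}h_B\subseteq\operatorname{supp}v$. For each vertex $\hat s$ of $F_D$ and each $\sigma\in V_B$, some $k\in L^\perp$ has $k_B=\sigma$ and $\operatorname{supp}k_N\subseteq\operatorname{supp}\hat s$.

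Both have a geometric meaning. By (3), $F_P$ is a product of polytopes, one for each block. Under (H), changing $x_N$ from $0$ to a small $\xi\in V_N$ acts on the $I$-th factor as the homothety with ratio $1-\sum_Ja_{IJ}p(\xi^J)$. The dual picture is the same. Condition (S) asks only that each vertex can follow such a change while keeping its support. In particular, (H) implies (S).

Suppose that the value of $\beta$ at a pair of vertices never changes when one of them is replaced by a vertex whose support meets its own. Then this value depends only on the two blocks, and (6) follows by bilinearity. Consequently, if (H) fails, then, after interchanging (P) and (D) if necessary,

$$\text{there are vertices }\sigma,\sigma'\text{ of }Q_B\text{ and }i\in B\text{ with }\sigma_i\sigma'_i>0\text{ and }\beta(\cdot,\sigma)\ne\beta(\cdot,\sigma'). \tag{7}$$

Our first lemma allows us to prescribe the initial point of a "tilde" path.

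**Lemma 1.** *Let $x\in F_P$, $s\in F_D$, $\sigma\in Q_B$ and $\xi\in Q_N$, with $x_B,s_N,\sigma,\xi$ positive. Then $\omega=\frac12(x_B\sigma,\ \xi s_N)$ belongs to $\Omega$, and its "tilde" path has the value $(x_B,\xi/2,\sigma/2,s_N)$ at $\mu=0$.*

*Proof.* We have $e^T\omega=(d(\sigma)+p(\xi))/2=1$, and the stated point solves (4) at $\mu=0$. If $x_B$ and $\hat x_B$ come from two positive solutions, then $x_B-\hat x_B$ is orthogonal to $V_B$. Hence

$$\sum_{i\in B}(x_i-\hat x_i)(\omega_i/x_i-\omega_i/\hat x_i)=0.$$

Each term is negative unless $x_i=\hat x_i$, so $x_B=\hat x_B$. The same argument applies to $N$. □

All our upper bounds for radii come from the second lemma.

**Lemma 2.** *There is a constant $M_n$, depending only on $n$, with the following property. Let $0<r\le R(\omega)$ be finite, and let $f$ be a component of $x_B(\mu)$ or $s_N(\mu)$. Then $f$ has no zero in $|\mu|<r$, and*

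$$|f'(\mu)/f(\mu)|\le M_n/(r-|\mu|)\qquad(|\mu|<r). \tag{8}$$

*Proof.* The identities $x_B\tilde s_B=\omega_B$ and $\tilde x_Ns_N=\omega_N$ persist in the disc. So $f$ has no zero there, and $f=\exp\varphi$ with $\varphi$ holomorphic. We may assume that $f$ is not constant.

After elimination of $y$, (1) consists of $n$ linear and $n$ quadratic equations in $(x,s,\mu)$. Along the path, their Jacobian with respect to $(x,s)$ is non-singular for $\mu>0$. Hence it is singular only on a countable subset $Z$ of the disc. Take $a\notin f(Z)$, and add the linear equation which sets the coordinate $f$ equal to $a$. Each root of $f(\mu)=a$ gives an isolated solution of the enlarged system. By Bézout's inequality, the number of isolated solutions is at most the product of the degrees. Thus $f$ takes the value $a$ at no more than $2^n$ points.

It follows that the image of $\varphi$ contains no disc of radius greater than $\pi2^n$. Otherwise, for all $\zeta$ in a nonempty open set, it would contain $2^n+1$ different logarithms of $\exp\zeta$. On the other hand, Bloch's theorem [2, Chapter XII] says that this image contains a disc of radius $\gamma_0(r-|\mu|)|\varphi'(\mu)|$, where $\gamma_0>0$ is an absolute constant. So (8) holds with $M_n=\pi2^n/\gamma_0$. □

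For lower bounds we use the following form of Rouché's theorem, a consequence of degree theory for holomorphic maps (Rabinowitz [12]; Lloyd [8, Chapter 9]).

**(R)** *Let $U\subset\mathbb C^q$ be bounded and open. Let $F_t:\bar U\to\mathbb C^q$, $0\le t\le1$, be a continuous homotopy of maps which are holomorphic in $U$ and have no zero on $\partial U$. If $F_0$ has exactly one zero, and its Jacobian there is non-singular, then the same is true of $F_1$.*

## 3. The first case

In this section we assume (H). A bilinear form attains its largest modulus on $Q_N\times Q_B$ at a pair of vertices, so $\kappa=\max|a_{IJ}|$. If $\kappa=0$, then (4) shows that every "tilde" path is constant, whence $\rho_0=\infty$ and $\alpha_*=1$. We therefore suppose that $\kappa>0$.

We look for a solution of (4) in which each block is multiplied by a single factor:

$$x_I=u_I\,x_I(0),\quad\tilde s_I=\tilde s_I(0)/u_I,\qquad s_J=u_J\,s_J(0),\quad\tilde x_J=\tilde x_J(0)/u_J .$$

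Here $I$ and $J$ run over the blocks of $B$ and $N$. The subspace conditions and the product equations in (4) then hold automatically.

Let $w_I$ and $w_J$ be the sums of the weights in the respective blocks, so that $d(\tilde s_B(0)^I)=w_I$ and $p(\tilde x_N(0)^J)=w_J$. It suffices to test the remaining equations of (4) on vectors supported in one block. By (6) they become

$$u_I=1-\mu\sum_Ja_{IJ}\frac{w_J}{u_J},\qquad u_J=1+\mu\sum_Ia_{IJ}\frac{w_I}{u_I}.$$

With $z=\kappa\mu$, $a=(a_{IJ})$ and $K=\kappa^{-1}\begin{pmatrix}0&-a\\a^T&0\end{pmatrix}$, this is

$$u=e+zK(w/u). \tag{9}$$

**Lemma 3.** *Let $K$ be any real skew-symmetric $q\times q$ matrix with $|K_{ij}|\le1$, and let $w>0$, $e^Tw=1$. Then (9) has a solution $u(z)$ which is holomorphic for $|z|<1$ and real for real $z$, and which satisfies, for all $i$,*

$$|u_i(z)-1|\le|z|\qquad(|z|<1), \tag{10}$$

$$-\frac1{1-t}\le\frac{u_i'(t)}{u_i(t)}\le\frac1{1+t}\qquad(0\le t<1). \tag{11}$$

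*Proof.* Fix a non-real $z$ with $|z|<1$. Let

$$\Gamma(z)=\{X+Yz\mid X,Y\in\mathbb R,\ |Y|\le X\}$$

be the convex cone in $\mathbb C$ spanned by $1+z$ and $1-z$.

First, suppose that $u$ solves (9) and that all $u_j\in\Gamma(z)\setminus\{0\}$. Since $w_j/u_j$ is a positive multiple of $\bar u_j$, we can write

$$\frac{w_j}{u_j}=\lambda_j\frac{1+\bar z}2+\nu_j\frac{1-\bar z}2,\qquad\lambda_j,\nu_j\ge0,\quad\lambda_j+\nu_j>0 .$$

Multiply (9) from the left by $(w/u)^T$. By skew-symmetry we get $\sum_jw_j/u_j=1$. As $1$ and $\bar z$ are linearly independent over $\mathbb R$, it follows that $e^T\lambda=e^T\nu=1$. Together with $K_{ii}=0$, this gives

$$|(K\lambda)_i|\le1-\lambda_i,\qquad|(K\nu)_i|\le1-\nu_i.$$

Put $Y=\frac12(K(\lambda+\nu))_i$ and $Y'=\frac12(K(\lambda-\nu))_i$. Then (9) yields

$$u_i=1+Y'|z|^2+Yz,\qquad|Y|+|Y'|\le1,\quad|Y|<1. \tag{12}$$

Hence $|u_i-1|\le|z|$. Moreover,

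$$1+Y'|z|^2-|Y|\ge(1-|Y|)(1-|z|^2)>0,$$

so $u_i$ lies in the interior of $\Gamma(z)$.

Next, choose $r$ with $|z|<r<1$, and let $U=\{\zeta\in\operatorname{int}\Gamma(z)\mid|\zeta-1|<r\}^q$. The preceding argument applies to $tK$ for every $t\in[0,1]$. It shows that

$$F_t(u)=u-e-tzK(w/u)$$

has no zero on $\partial U$. The only zero of $F_0$ is $e\in U$. By (R), equation (9) has exactly one solution $u(z)$ in $(\Gamma(z)\setminus\{0\})^q$, and the Jacobian there is non-singular. For non-real $z$, the condition $\zeta\in\operatorname{int}\Gamma(z)$ is open in $(z,\zeta)$. So uniqueness and the implicit function theorem show that $u(z)$ is holomorphic in the unit disc off the real axis.

Now let $z$ tend to a real point $t\in(-1,1)$. By (12), $u(z)$ stays bounded, and each of its limit points is a real positive solution of (9) at $z=t$. Two such solutions $u,\hat u$ satisfy

$$(w/u-w/\hat u)^T(u-\hat u)=0$$

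by skew-symmetry, so they coincide as in Lemma 1. Thus $u$ extends continuously to the whole disc. By Morera's theorem the extension is holomorphic. It is real on the real axis and satisfies (10).

Finally, write $u_i(z)=X+Yz$ with $|Y|\le X$, and let $z$ approach $t$ vertically. Then $Y\to u_i'(t)$ and $X\to u_i(t)-tu_i'(t)$. Therefore $|u_i'(t)|\le u_i(t)-tu_i'(t)$, which is (11). □

**Theorem 1.** *Assume (AS) and (H), with $B,N$ nonempty and $\kappa>0$.*

*(a) For every $\omega\in\Omega$, the path is holomorphic in $|\mu|<\delta$, and in this disc*

$$|x_i(\mu)-x_i(0)|\le\frac{|\mu|}\delta\,x_i(0)\quad(i\in B),\qquad|s_j(\mu)-s_j(0)|\le\frac{|\mu|}\delta\,s_j(0)\quad(j\in N).$$

*Every component $f$ of the "tilde" path satisfies*

$$\frac{|f^{(l)}(0)|}{l!\,f(0)}\le\delta^{-l},\qquad l=1,2,\dots \tag{13}$$

*(b) We have $\rho_0=\delta$. For each $l$, the supremum of the left side of (13) over all $\omega$ and $f$ equals $\delta^{-l}$.*

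*(c) We have $\alpha_*(\mu)=1-\mu/\delta$ for $0<\mu<\delta$.*

*Proof.* (a) The function $u(\kappa\mu)$ of Lemma 3 gives a solution of (4) which is holomorphic in $|\mu|<\delta$. It is positive for $0<\mu<\delta$, so it coincides there with the "tilde" path. The first two inequalities are now (10).

By (10) and Cauchy's estimate, the Taylor coefficients of each $u_i-1$ have modulus at most $1$. Also, (10) implies $\operatorname{Re}(1/u_i)>1/2$. Thus $2/u_i-1$ has positive real part in the unit disc and equals $1$ at the origin. By Carathéodory's inequality its coefficients have modulus at most $2$. So the coefficients of $1/u_i$ have modulus at most $1$, and (13) follows.

(b) The matrix $K$ is skew-symmetric and has an entry of modulus $1$. So $K_{IJ}=-1$ for two blocks $I,J$, where $I$ may now be a block of either $B$ or $N$. Let $\omega$ vary in $\Omega$ so that $w_J\to1$. All components of $u$ have modulus at least $1-|z|$, so (9) gives

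$$u_J(z)\to1,\qquad u_I(z)\to1-z, \tag{14}$$

locally uniformly in the unit disc. Every Taylor coefficient of $1/u_I$ therefore tends to $1$, which proves the sharpness of (13).

Suppose that $\rho_0\ge r>\delta$. Lemma 2 would give

$$\kappa\,|u_I'(t)/u_I(t)|\le M_n/(r-\delta)$$

for all $t\in[0,1)$ and all $\omega$. By (14), the left side tends to $\kappa/(1-t)$, which is unbounded as $t\uparrow1$. This contradiction and (a) show that $\rho_0=\delta$.

(c) Take a strictly feasible pair with gap $\mu<\delta$, consider the path through it, and put $t=\kappa\mu$. We have $(\Delta x,\Delta s)=-\mu(x'(\mu),s'(\mu))$. Hence the ratios $\Delta x_i/x_i$ and $\Delta s_i/s_i$ are the numbers

$$-t\,\frac{u_G'(t)}{u_G(t)}\qquad\text{and}\qquad t\,\frac{u_G'(t)}{u_G(t)}-1,$$

where $G$ runs over all blocks. By (11), each of them is at least $-1/(1-t)$, so $\alpha(x,s)\ge1-t$. In the limit (14), the second ratio for $G=I$ tends to $-1/(1-t)$. Thus the infimum is $1-t$. □

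Suppose now that (P) and (D) have unique optimal solutions $x^*,s^*$. Equivalently, $A_B$ is square and non-singular (see [5, Section 2]). Then $V_B=\mathbb R^B$ and $V_N=\mathbb R^N$, so all blocks are singletons. If $(\bar a_{ij})=A_B^{-1}A_N$, then (6) holds with $a_{ij}=\bar a_{ij}/(x_i^*s_j^*)$. We obtain the following formula, in which the minimum of the empty set is $\infty$.

**Corollary 1.** *If (AS) holds and both optimal solutions are unique, then*

$$\inf_{\omega\in\Omega}R(\omega)=\min\left\{\frac{x_i^*s_j^*}{|\bar a_{ij}|}\ \middle|\ i\in B,\ j\in N,\ \bar a_{ij}\ne0\right\}.$$

A pivot on $\bar a_{ij}$ changes the objective by $x_i^*s_j^*/\bar a_{ij}$. So the right side is the least absolute change caused by one pivot, with feasibility disregarded. If, in addition, $A$ is totally unimodular and $b,c$ are integral, then this number is at least $1$, whatever the size of the problem.

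## 4. The second case

We now assume that (H) fails. Put $\theta=1/2$ if (S) holds, and $\theta=1$ if it does not. In this section $C$ and $\gamma$ denote positive constants which may depend on $(A,b,c)$ and may change from line to line.

**Theorem 2.** *Assume (AS), with $B,N$ nonempty, and suppose that (H) fails. Then there are $C_1,C_2>0$, depending on $(A,b,c)$, such that*

$$C_1\varepsilon^\theta\le\rho(\varepsilon)\le C_2\varepsilon^\theta$$

*for all sufficiently small $\varepsilon>0$. In particular, $\rho_0=0$.*

*Proof.* **The lower bound.** Let $\omega\in\Omega$ with $\omega\ge\varepsilon e$, and write $\sigma^0=\tilde s_B(0)$, $\xi^0=\tilde x_N(0)$. These vectors are nonnegative and satisfy $d(\sigma^0)+p(\xi^0)=1$, so they are bounded independently of $\omega$.

For this part of the proof, complexify $V_B$, $V_N$ and $\beta$. Give $\mathbb C^n$ the inner product $\langle f,g\rangle=\sum\omega_if_i\bar g_i$, with norm $\|\cdot\|$. Then $\|g\|_\infty\le\varepsilon^{-1/2}\|g\|$. Let $\Pi$ be the orthogonal projection onto

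$$W=\{g\in\mathbb C^n\mid\sigma^0g_B\in V_B,\ \xi^0g_N\in V_N\}.$$

This space contains $e$ and is closed under conjugation. Define $T:W\to W$ by

$$\langle Tf,\bar g\rangle=\beta(\xi^0g_N,\sigma^0f_B)-\beta(\xi^0f_N,\sigma^0g_B)\qquad\forall g\in W. \tag{15}$$

For $f\in W$ without zero components, substitute

$$\tilde s_B=\sigma^0f_B,\quad x_B=x_B(0)/f_B,\qquad\tilde x_N=\xi^0f_N,\quad s_N=s_N(0)/f_N$$

into (4). The system becomes $\Pi(e/f-e)=\mu Tf$. With $f=e+\phi$, $\phi\in W$, this reads

$$\phi=\Phi(\phi):=\Pi\!\left(\frac{\phi^2}{e+\phi}\right)-\mu T(e+\phi). \tag{16}$$

We claim that

$$\|Tf\|\le C\varepsilon^{1/2-\theta}\|f\|_\infty. \tag{17}$$

The right side of (15) has modulus at most $C\|f\|_\infty\|g\|_\infty\le C\varepsilon^{-1/2}\|f\|_\infty\|g\|$. This proves (17) for $\theta=1$.

If (S) holds, then for each vertex $v$ of $F_P$ the vector $h$ in (S) can be chosen linearly in $\xi$. Since $\beta(\xi,\sigma)=-\sigma^Th_B$, we get

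$$|\beta(\xi,\sigma)|\le C\|\xi\|_\infty\sum_{i\in B}v_i|\sigma_i| .$$

There are finitely many vertices, and $x(0)$ is a convex combination of them. So the same inequality holds with $x(0)$ in place of $v$. It gives

$$|\beta(\xi^0f_N,\sigma^0g_B)|\le C\|f\|_\infty\sum_{i\in B}\omega_i|g_i|\le C\|f\|_\infty\|g\|.$$

The dual half of (S) bounds the other term of (15) in the same way. This proves (17) for $\theta=1/2$.

On the ball $\|\phi\|\le\sqrt\varepsilon/3$ we have $\|\phi\|_\infty\le1/3$. Hence, with the constant of (17),

$$\|\Phi(\phi)\|\le\frac{\sqrt\varepsilon}6+\frac43C|\mu|\varepsilon^{1/2-\theta}<\frac{\sqrt\varepsilon}3\qquad\text{if }|\mu|<\frac{\varepsilon^\theta}{8C}.$$

Apply (R) to $\phi-t\Phi(\phi)$. For each such $\mu$, equation (16) has exactly one solution in the open ball, and its Jacobian is non-singular. This solution is therefore holomorphic in $\mu$. By uniqueness it is real for real $\mu$, and then $f>0$. For $\mu>0$ it thus describes the path, and we conclude that $R(\omega)\ge\varepsilon^\theta/(8C)$.

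**The upper bound.** For any path put $\eta=x_B'(0)/x_B(0)$. Lemma 2 gives $R(\omega)\le M_n/\|\eta\|_\infty$. Differentiating $Ax=b$ and $x_B\tilde s_B=\omega_B$ at $\mu=0$, we find

$$h:=x'(0)=(\eta\,x_B(0),\ \tilde x_N(0))\in L,\qquad\eta\,\tilde s_B(0)=-\tilde s_B'(0)\in V_B. \tag{18}$$

Fix a positive $\sigma^\circ\in Q_B$. Given a vertex $v$ of $F_P$, a point $\sigma\in Q_B$ and a positive $\xi\in Q_N$, put

$$x^t=(1-t)v+tx^\circ,\qquad\sigma^t=(1-t)\sigma+t\sigma^\circ\qquad(0<t<1).$$

Let $\omega(t)$ be the weight which Lemma 1 assigns to $x^t,s^\circ,\sigma^t,\xi$. Then $\omega(t)\ge\gamma t^2e$, and even $\omega(t)\ge\gamma te$ if $\sigma=\sigma^\circ$. It suffices to choose $v,\sigma,\xi$, with $\sigma=\sigma^\circ$ when $\theta=1$, so that the paths with weights $\omega(t)$ satisfy

$$\liminf_{t\downarrow0}\ t\|\eta\|_\infty>0. \tag{19}$$

Indeed, we then have $R(\omega(t))\le Ct$ for small $t$, and we may take $t=(\varepsilon/\gamma)^\theta$.

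Let $\theta=1$. By symmetry we may assume that the first half of (S) fails at a vertex $v$. The vectors $\xi$ for which it holds at $v$ form a proper subspace of $V_N$. Choose a positive $\xi\in Q_N$ outside this subspace, and let $\sigma=\sigma^\circ$. Restrict the vectors $h\in L$ with $h_N=\xi/2$ to the index set $B\setminus\operatorname{supp}v$. The restrictions form an affine space which misses the origin, and so has positive distance from it. On this index set, (18) gives $h_j=t\eta_jx_j^\circ$. Hence (19) holds.

Let $\theta=1/2$. By symmetry we may assume (7). Choose a positive $\xi\in Q_N$ with $\beta(\xi,\sigma)\ne\beta(\xi,\sigma')$, and a vertex $v$ of $F_P$ with $v_i>0$. We show that (19) holds for $\sigma$ or for $\sigma'$.

Suppose it fails for $\sigma$, so that $t\eta\to0$ along a sequence $t\downarrow0$. In (18) we then have $h_N=\xi/2$ and $h_j\to0$ for $j\in B\setminus\operatorname{supp}v$. The columns of $A$ indexed by $\operatorname{supp}v$ are linearly independent. Hence $h$ converges, and its limit is the unique $\hat h\in L$ with $\hat h_N=\xi/2$ and $\operatorname{supp}\hat h_B\subseteq\operatorname{supp}v$. In particular,

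$$\eta_i\to\lambda:=\hat h_i/v_i,$$

and $\lambda$ is determined by $v$, $\xi$ and $i$ alone.

By (18), $\eta\sigma^t\in V_B$. Its components outside $\operatorname{supp}\sigma$ tend to zero, and its $i$-th component tends to $\lambda\sigma_i$. By (5), restriction to these components is an injective linear map on $V_B$. Therefore $\eta\sigma^t\to\lambda\sigma$, and

$$-\tfrac12\beta(\xi,\sigma)=\sigma^T\hat h_B=\lim\,(\eta\sigma^t)^Tx^t_B=\lambda\,\sigma^Tv_B=\lambda .$$

If (19) also failed for $\sigma'$, we would get $-\frac12\beta(\xi,\sigma')=\lambda$ as well. This contradicts the choice of $\xi$. □

The obstruction (7) is also visible at real points with a positive gap.

**Theorem 3.** *Under the assumptions of Theorem 2, $\alpha_*(\mu)=0$ for all sufficiently small $\mu>0$.*

*Proof.* We may again assume (7). Choose a vertex $\xi$ of $Q_N$ with $\beta(\xi,\sigma)\ne\beta(\xi,\sigma')$, a vertex $v$ of $F_P$ with $v_i>0$, and any vertex $\hat s$ of $F_D$.

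We first construct an edge of the primal feasible set. Consider the polyhedron

$$\{h\in L\mid h_N=\xi,\ h_j\ge0\ \text{ for }j\in B\setminus\operatorname{supp}v\}.$$

It is nonempty, since a large multiple of $x^\circ-v$ can be added to any $h\in L$ with $h_N=\xi$. It contains no line, since $v$ is a vertex. Let $h$ be one of its vertices. For small $t>0$, the point $v+th$ is feasible and has support $\operatorname{supp}v\cup\operatorname{supp}h$.

Every $g\in L$ supported in this set is a multiple of $h$. Indeed, the analogue of (5) for $Q_N$ gives $g_N=\lambda\xi$. Then $h\pm\tau(g-\lambda h)$ lies in the polyhedron for small $\tau$, so $g=\lambda h$.

In the same way we obtain $k,k'\in L^\perp$, with $k_B=\sigma$ and $k'_B=\sigma'$, which have the corresponding properties at $\hat s$. Fix any $t>0$ small enough for all three constructions, and put $\mu=2t$. The pair $(v+th,\ \hat s+tk)$ is feasible, and its gap is $t\,p(\xi)+t\,d(\sigma)=\mu$.

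Suppose that $\alpha_*(\mu)>0$. At every strictly feasible pair with gap $\mu$, the ratios $\Delta x_j/x_j$ and $\Delta s_j/s_j$ are then at least $-1/\alpha_*(\mu)$. By (2) their sum is $-1$, so they are uniformly bounded.

Approach $(v+th,\ \hat s+tk)$ along a segment from a strictly feasible pair with gap $\mu$. The gap is constant on this segment. Along a subsequence the directions converge, and their limits are supported in $\operatorname{supp}(v+th)$ and $\operatorname{supp}(\hat s+tk)$, respectively. The limits therefore have the form $\Delta x=-\lambda_1th$, $\Delta s=-\lambda_2tk$. Passing to the limit in (2), and using $v\hat s=0$, we obtain

$$(\lambda_1-1)\,h\hat s+(\lambda_2-1)\,vk+(\lambda_1+\lambda_2-1)\,t\,hk=0. \tag{20}$$

The vector $h\hat s$ is supported in $N$, the vector $vk$ is supported in $B$, and the components of each sum to $1$. If $\lambda_1+\lambda_2=1$, then (20) would force $\lambda_1=\lambda_2=1$, which is impossible. So the $B$-part of (20) gives $h_B\sigma=\lambda\,v_B\sigma$ for some real $\lambda$. Summing the components, we find $\lambda=-\beta(\xi,\sigma)$. The $i$-th component now yields

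$$h_i/v_i=-\beta(\xi,\sigma).$$

The same argument with $k'$ yields $h_i/v_i=-\beta(\xi,\sigma')$. This contradicts the choice of $\xi$. □

Both values of $\theta$ occur. For $b_2\in\{0,1\}$, consider

$$\min\{\,x_4\mid x_1+x_3=1,\ \ x_2-x_1-x_4=b_2,\ \ x\ge0\,\}.$$

Here (AS) holds, $B=\{1,2,3\}$, $N=\{4\}$, and $V_B=\{\sigma\mid\sigma_3=\sigma_1+\sigma_2\}$. Since $h=(0,1,0,1)\in L$, we have $\beta(1,\sigma)=-\sigma_2$. The vertices of $Q_B$ are $(1,0,1)$ and $(0,1,1)/(1+b_2)$. Their supports meet and they give different values of $\beta$, so (H) fails. The dual half of (S) is trivial, because the only dual optimal solution has support $N$.

For $b_2=1$, the vertices of $F_P$ are $(0,1,1,0)$ and $(1,2,0,0)$. The vector $h$ verifies (S) at both, and $\rho(\varepsilon)$ has order $\sqrt\varepsilon$. For $b_2=0$, condition (S) fails at the vertex $(0,0,1,0)$, and $\rho(\varepsilon)$ has order $\varepsilon$. The matrix is totally unimodular and the data are integral. Thus the uniqueness assumption cannot be dropped from the remark after Corollary 1.

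## 5. Conclusion

For a problem satisfying (AS), with both parts of the optimal partition nonempty, Theorems 1–3 show that the following properties are equivalent:

1. All weighted central paths are analytic in a common disc around $\mu=0$.
2. The affine scaling step lengths are bounded away from zero at all strictly feasible pairs with sufficiently small gap.
3. Condition (H) holds.

When they hold, the one number $\delta$ gives the exact common radius, the best uniform bound for the relative Taylor coefficients of each order, and the exact worst step length.

Theorem 1 also applies to the power series steps of Monteiro, Adler and Resende [11]. Assume (H) with $\delta<\infty$, and take any strictly feasible pair with gap $\mu_0<\delta/2$, however badly centered. The Taylor series at $\mu_0$ of the path through this pair converges at $\mu=0$, and its sum is an optimal pair. Put $\tau=\mu_0/(\delta-\mu_0)$. Cauchy's estimate in the disc $|\mu-\mu_0|<\delta-\mu_0$ shows that the Taylor polynomial of degree $l$ gives each positive component of that optimal pair with relative error at most $\tau^{l+1}/(1-\tau)$.

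These results concern the least radius over a family of weights. The radius of an individual path can be larger, and we have not determined the best constants in Theorem 2.
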